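\documentclass{article}
\usepackage{times,amsmath,amssymb,amsthm,enumitem,natbib}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\mcR}{\mathcal{R}}
\newcommand{\mcX}{\mathcal{X}}
\newcommand{\mcC}{\mathcal{C}}
\newcommand{\mcD}{\mathcal{D}}
\newcommand{\mcW}{\mathcal{W}}
\newcommand{\Norm}{\mathcal{N}}
\newcommand{\kl}[2]{\mathrm{KL}(#1\,\|\,#2)}
\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\tr}{tr}

\title{The Limits of Hierarchical Bayesian Learners}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hierarchical priors are the standard Bayesian device for sharing statistical
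strength between related tasks. We determine how far the best possible prior
can fall short of the best possible learner. Consider online logistic or
Gaussian regression with $K$ tasks, $n$ features per task and $T$ examples,
where inputs and task parameters have norm at most one. If any learner has
log-loss regret $B\ge1$ on a family of parameters, then some hierarchical prior
has regret at most
\[
\min\bigl\{T,\ \sqrt{KT},\ Kn,\ \sqrt n\,B,\ (KnB^2)^{1/3}\bigr\}
\]
up to logarithmic factors. We prove a matching lower bound for all $K,n,T$ and
all $B\ge 30\ln T$. It applies to every prior on every class of conditional
models, linear or not, and it holds in expectation for well-specified i.i.d.\
data. Thus priors can share strength almost optimally when the tasks are
low-dimensional, however the tasks are related. In high dimension they can lose
a factor $\sqrt n$, and there are problems with logarithmic minimax regret on
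which every Bayesian learner has linear regret. For logistic regression we also
prove a converse to the usual variational regret bound, which characterizes the
best Bayesian regret on each family up to constants.
\end{abstract}

\section{Introduction}

When several related prediction problems must be solved from limited data, a
Bayesian ties their parameters together with a hierarchical prior
\citep{Gelman}. \citet{HT} gave this practice a learning-theoretic footing.
They bounded the log-loss regret of generalized linear models (GLMs) under
several hierarchical priors, and found conditions under which the bounds
improve on those of a flat prior. Their running example was the object detector
of \citet{Sal}, which has 200 categories and about 5000 features per category.
One of their questions was whether some other hierarchical prior would have
served that problem better.

An analysis that treats one prior at a time cannot say how well the best prior
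does. It is tempting to assume that the best prior is about as good as the best
learner, so that any shortfall can be repaired by better modeling. This
assumption raises three questions.
\begin{enumerate}[label=Q\arabic*]
\item If some learner exploits a relationship between the tasks, is there a
prior that exploits it about as well?\label{q:exist}
\item If not, how much can be lost? Does the loss grow with the number of tasks
or with the number of features?\label{q:size}
\item Could a deeper hierarchy, a richer likelihood or a sharper analysis
recover the loss?\label{q:richer}
\end{enumerate}

We answer them in the sequential multitask setting of \citet{HT}, with $K$
tasks, $n$ features per task and $T$ examples. Define
\begin{equation}\label{eq:psi}
F=\min\{T,\sqrt{KT},Kn\},\qquad
\Psi(B)=\min\bigl\{F,\ \sqrt n\,B,\ (KnB^2)^{1/3}\bigr\}.
\end{equation}
Up to a logarithm, $F$ is the regret guaranteed by a flat Gaussian prior, which
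shares nothing. Our main result (Theorems~\ref{thm:upper} and~\ref{thm:lower})
is that, over all families on which regret $B$ is achievable, the worst-case
regret of the best Bayesian learner is $\Psi(B)$ up to logarithmic factors. So
the answer to \ref{q:exist} is yes for small $n$ and no for large $n$. The
answer to \ref{q:size} is a factor of $\min\{\sqrt n,(Kn)^{1/3}\}$. The answer
to \ref{q:richer} is no. The lower bound covers every learner that treats the
responses as independent given the inputs and a parameter, and fixes its prior
before seeing the inputs. This includes Gaussian processes, Bayesian neural
networks and nonparametric hierarchies of any depth.

Earlier work mostly points in the other direction. Bayesian mixtures are
asymptotically minimax for exponential families of fixed dimension \citep{TB}.
They are also near-optimal for GLMs on various norm balls
\citep{KN,MY,Shamir}. Without inputs, \citet{Ryabko} shows that on a finite
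alphabet some prior is optimal up to an additive logarithm whenever the model
is well specified. For general classes with inputs, \citet{Wu} obtain their
bounds by mixing over experts that depend on the history of the inputs. Our
lower bound shows that some dependence of this kind is necessary, even for
well-specified GLMs.

The closest negative results come from communication complexity. Lines in the
plane over $\mathbb{Z}_p$ can be learned online with two mistakes, but their
one-way communication complexity is $\Theta(\log p)$ \citep{Aar,Zhang}.
\citet{FX} used this to separate online learning from pure differentially
private learning. That gap is logarithmic in the number $p^2$ of coordinates.
We borrow the idea that two points determine a line. To get the sharp
polynomial gap, we place exponentially many points in a low-dimensional space
and build a learner that copes with the interference between them. The
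exponential gap between quantum and classical one-way communication
\citep{GKKRW} gives a second example, in a different geometry
(Section~\ref{sec:lowrank}). In both examples the inputs carry information about
the parameter, and a conditional Bayesian model ignores it. \citet{RR}
identified a related failure in semiparametric estimation. To our knowledge, the
size of the gap between Bayesian and minimax regret had not been determined
before. Proofs appear in the appendices.

\section{Bayesian Online Learning}

The parameter is $\theta=(\theta^{(1)},\dots,\theta^{(K)})\in\reals^{Kn}$, with
one vector $\theta^{(k)}\in\reals^n$ per task. An input for task $k$ is a vector
in $\reals^{Kn}$ that vanishes outside the coordinates of that task. Let $\mcX$
be the set of inputs, for any task, with Euclidean norm $\|x\|\le1$, and let
\[
\BB=\{\theta:\|\theta^{(k)}\|\le1\text{ for all }k\}.
\]
A relationship between the tasks is an arbitrary family $\Theta\subseteq\BB$.
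The likelihood is $p(y\mid\theta\cdot x)$, where
\[
p(y\mid z)=\frac1{1+e^{-yz}},\quad y\in\{-1,1\},
\qquad\text{or}\qquad
p(y\mid z)=\Norm(y\mid z,1),\quad y\in\reals .
\]
Results hold for both likelihoods unless we say otherwise. In both cases
$f_y(z)=-\ln p(y\mid z)$ satisfies $0\le f_y''\le1$.

At step $t$ a learner $A$ sees $x_t$ and the past examples $Z_{t-1}$, and
announces a density $q_t$ for $y_t$. Its cumulative loss is
$L_A(Z)=-\sum_t\ln q_t(y_t)$. The loss of a parameter is
$L_\theta(Z)=\sum_tf_{y_t}(\theta\cdot x_t)$. We write
\[
\mcR_A(Z,\theta)=L_A(Z)-L_\theta(Z),\qquad
\mcR_A(\theta)=\sup_Z\mcR_A(Z,\theta),
\]
where $Z$ ranges over sequences of at most $T$ examples with inputs in $\mcX$.
Throughout, $T\ge2$ and $\Lambda=\ln(eKnT)$. The letter $C$ denotes universal
constants.

The Bayesian GLM learner with prior $P_0$ on $\reals^{Kn}$ announces its
posterior predictive density. Its regret is controlled by the following form of
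the ``meta-theorem'' of \citet{HT}.

\begin{proposition}[\citealp{KN,HT}]\label{prop:meta}
Fix $Z$ and $\theta^*$. If $\E_Q[\theta\cdot x_t]=\theta^*\cdot x_t$ for all
$t$, then
\[
\mcR_{Bayes}(Z,\theta^*)\le\kl{Q}{P_0}+\tfrac12\textstyle\sum_t\var_Q[\theta\cdot x_t].
\]
\end{proposition}

\subsection{Beyond GLMs}

For lower bounds we allow much more. A \emph{Bayesian learner} is specified by a
prior $P_0$ on any measurable family of conditional densities $g(y\mid x)$. It
predicts with the posterior, so that
\begin{equation}\label{eq:bayes}
L_{Bayes}(Z)=-\ln\int\prod_tg(y_t\mid x_t)\,P_0(dg).
\end{equation}
The family and the prior may depend on $\Theta$ and $T$. Hyperpriors are
covered, since they can be integrated out. Priors that depend on the observed
inputs are not covered. Neither are joint models in which the inputs are
informative about $g$. We compare
\[
V(\Theta)=\inf_A\sup_{\theta\in\Theta}\mcR_A(\theta)
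\qquad\text{and}\qquad
V_{Bayes}(\Theta)=\inf_{A\text{ Bayesian}}\ \sup_{\theta\in\Theta}\mcR_A(\theta).
\]

Our first result says that the argument behind Proposition~\ref{prop:meta} is
essentially the only way for a Bayesian learner to have small regret. For
binary responses write $g(x)=g(1\mid x)$ and $p_\theta(x)=p(1\mid\theta\cdot x)$,
and set
\[
I(P_0,\theta)=\inf_Q\Bigl\{\kl{Q}{P_0}+T\sup_{x\in\mcX}
\Bigl(\bigl|\E_Qg(x)-p_\theta(x)\bigr|+\E_Q\bigl(g(x)-p_\theta(x)\bigr)^2\Bigr)\Bigr\}.
\]

\begin{theorem}[Converse to the meta-theorem]\label{thm:converse}
Consider logistic regression, any Bayesian learner and any $\theta\in\BB$. Then
$\mcR_{Bayes}(\theta)\ge I(P_0,\theta)/8$. The Bayesian learner obtained by
clipping every $g(x)$ to $[0.1,0.9]$ has regret at most $66\,I(P_0,\theta)$.
Hence $V_{Bayes}(\Theta)$ equals $\inf_{P_0}\sup_{\theta\in\Theta}I(P_0,\theta)$
up to universal constant factors.
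\end{theorem}

A good prior must therefore give each $\theta$ a cheap randomized description
that is accurate at every input. This resembles the representation dimension of
private learning \citep{BNS,FX}. An arbitrary learner only has to be accurate at
the inputs that occur. The next section measures the difference.

\section{Regret and Risk of the Best Prior}

\subsection{Regret Bounds}

The first half of our main result converts any learner into a prior.

\begin{theorem}[From learners to priors]\label{thm:upper}
For every learner $A$ there is a prior on $\reals^{Kn}$ whose Bayesian GLM
learner satisfies
\[
\mcR_{Bayes}(\theta)\le C\Lambda^2\,\Psi\bigl(1+\mcR_A(\theta)\bigr)
\qquad\text{for all }\theta\in\BB.
\]
\end{theorem}

The prior is a mixture of hierarchies of the following form. Let
$\mcC_0,\dots,\mcC_J$ be successively finer nets of the parameters on which $A$
has small regret. Draw a depth $H\in\{0,\dots,J\}$ with $\Pr(H\ge j)=4^{-j}$,
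draw each $\mu_j$ independently and uniformly from $\mcC_j$, and let
\begin{equation}\label{eq:prior}
\theta\mid H,\mu\ \sim\ \Norm\Bigl(\mu_0+\sum_{j=1}^H4^j(\mu_j-\mu_{j-1}),\ \sigma^2I\Bigr).
\end{equation}
Fine levels are expensive to describe, so they are used rarely. The weights
$4^j$ compensate for this and keep the description unbiased. This is the random
truncation device of \citet{RG}, applied to a chain of nets.

The second half shows that no Bayesian learner can do better in general.

\begin{theorem}[Lower bound for all Bayesian learners]\label{thm:lower}
For all $K,n,T$ and $B\ge30\ln T$ there is a finite family
$\Theta\subseteq\BB$ with the following properties.
\begin{enumerate}[label=(\alph*)]
\item Some learner $A$ has $\mcR_A(\theta)\le B$ for all $\theta\in\Theta$.
\item For every Bayesian learner there are $\theta\in\Theta$ and a distribution
$\mcD$ on $\mcX$ such that, for i.i.d.\ examples with $x_t\sim\mcD$ and
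$y_t\sim p(\cdot\mid\theta\cdot x_t)$,
\[
\E\,\mcR_{Bayes}(Z_T,\theta)\ge10^{-6}\,\Psi(B)-2 .
\]
\end{enumerate}
\end{theorem}

We have not optimized the constants. Together the two theorems give, for all
$B\ge30\ln T$,
\[
10^{-6}\,\Psi(B)-2\ \le\
\sup\{V_{Bayes}(\Theta):\Theta\subseteq\BB,\ V(\Theta)\le B\}
\ \le\ C\Lambda^2\,\Psi(B).
\]

In the hard family, a parameter consists of one signed direction in each of $m$
blocks of coordinates. Any two of the directions almost determine the whole
parameter. Each direction, however, occurs with both signs in very many
parameters, so no fixed model $g$ predicts the signs. A Bayesian learner must
pay for each of the $m$ signs separately.

The learner in (a) starts from a Gaussian prior. Its regret against $\theta$
can be large only if $\theta$ is correlated with the current posterior mode
(Lemma~\ref{lem:direction}). Only polynomially many directions and parameters
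can account for such a correlation. The learner can therefore guess one of them
at logarithmic cost and restart from there. Two guesses suffice.

\subsection{Risk Bounds}

The gap is not caused by adversarial responses. For i.i.d.\ well-specified data,
let
\[
\mathcal{E}_t(A)=\E\,\kl{p(\cdot\mid\theta\cdot x_t)}{q_t}
\]
be the excess log-loss risk of $A$ after $t-1$ training examples. The expected
regret is the sum of these risks, which gives the following.

\begin{corollary}[Risk]
On the family of Theorem~\ref{thm:lower}, one learner has
$T^{-1}\sum_{t\le T}\mathcal{E}_t\le B/T$ for every $\theta\in\Theta$ and every
input distribution. Every Bayesian learner has
$T^{-1}\sum_{t\le T}\mathcal{E}_t\ge(10^{-6}\Psi(B)-2)/T$ for some
$\theta\in\Theta$ and some input distribution.
\end{corollary}

This statement concerns the risk averaged over sample sizes. We make no claim
about a single sample size.

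\section{Applications}

\subsection{Hierarchical Priors for Sharing Statistical Strength}

Suppose first that $n$ is bounded. The case $n=1$ includes categorical designs
such as those used in polling: each cell is a task, and $\Theta$ describes how
the cell effects are related. By Theorem~\ref{thm:upper}, every learner is
matched by a prior up to a factor $O(\ln^2(KT))$ and an additive term of the same
order. This holds at all parameters in $\BB$ simultaneously and requires no
assumption about the relationship. In this regime it is right to attribute a
large shortfall to the choice of prior.

For large $n$ the situation changes.

\begin{corollary}[Strength that no prior can share]\label{cor:share}
For all $T\ge K\ge1000$ and all $n$ there is a family $\Theta\subseteq\BB$ on
which
\begin{enumerate}[label=(\roman*)]
\item independent Gaussian priors for the tasks have regret at most $K$;
\item every Bayesian learner has worst-case regret at least $K/1000-1$;
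\item some learner has regret at most $110K/\sqrt n+28\ln T$.
\end{enumerate}
\end{corollary}

No hierarchy improves on separate learning of these tasks by more than a
constant factor, although a factor of order $\min\{\sqrt n,K/\ln T\}$ is
available. With $K=T$ and $n=T^2$, the minimax regret is $O(\ln T)$ and the best
Bayesian regret is $\Omega(T)$. By Theorem~\ref{thm:upper}, this is impossible
for $n=o\bigl(T^2/(\Lambda^4\ln^2T)\bigr)$.

\subsection{Priors for a Single Task}

Taking $K=1$ gives the ordinary GLM setting of \citet{KN}, with
\[
\Psi(B)=\min\{\sqrt T,\ n,\ n^{1/3}B^{2/3}\}\qquad(B\ge1).
\]
The largest possible loss is now a factor $n^{1/3}$, up to logarithms. When
$n\ge T^{3/2}$, some subset of the unit ball has minimax regret $O(\ln T)$ and
Bayesian regret $\Omega(\sqrt T)$. A Gaussian prior already has regret $\sqrt T$
on the whole ball. So exact knowledge of this subset is worth only a constant
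factor to a Bayesian learner.

\subsection{Priors for Low-Rank Matrices}\label{sec:lowrank}

The families above are constructed at random. With other input sets, the same
failure occurs for a standard convex family. Let $\theta$ range over positive
semidefinite $d\times d$ matrices of trace one. Let the inputs be symmetric
matrices of spectral norm at most one, and let $\theta\cdot x=\tr(\theta x)$.
For logistic regression, matrix exponentiated gradient has regret
$O(\sqrt{T\ln d})$ \citep{TRW,ACHKN}.

\begin{theorem}[Low-rank regret]\label{thm:lowrank}
There is a universal $\gamma_0>0$ such that the following holds for logistic
regression when $4\mid d$ and $T\le\gamma_0\sqrt d$. For every Bayesian learner
there are a rank-one $\theta$ and an input distribution for which the expected
regret on well-specified i.i.d.\ data is at least $T/100-1$.
\end{theorem}

In particular, no prior built from matrix factorizations comes near this
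efficient online algorithm when $d$ is of order $T^2$. The proof combines our
lower bound argument with the hidden matching theorem of \citet{GKKRW}.

\section{Conclusion}

We have determined, up to logarithmic factors, the worst-case cost of expressing
a relationship between tasks through a prior. The cost is polylogarithmic for
low-dimensional tasks and $\min\{\sqrt n,(Kn)^{1/3}\}$ in general. The
hierarchy~\eqref{eq:prior} attains this bound with the original GLM likelihood,
and no richer conditional model improves on it. To do better, a learner has to
give up the form~\eqref{eq:bayes}, for example by choosing new priors in light of
the data it has seen.

We leave open the exact logarithmic factors and the dependence on parameter
norms larger than one. The priors of Theorem~\ref{thm:upper} and the learner of
Theorem~\ref{thm:lower} are not claimed to be computationally efficient.

\appendix
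\numberwithin{equation}{section}

\section{The Meta-Theorem and Its Converse}

We use the Gibbs variational formula
\begin{equation}\label{eq:gibbs}
-\ln\E_{P}\,e^{-U}=\min_Q\{\E_QU+\kl{Q}{P}\},
\end{equation}
in which the minimizer has density proportional to $e^{-U}$ with respect to $P$.
Proposition~\ref{prop:meta} follows by taking $U=L_\theta(Z)$ and using
$f_y(z)\le f_y(z^*)+f_y'(z^*)(z-z^*)+(z-z^*)^2/2$.

\begin{proof}[Proof of Theorem~\ref{thm:converse}]
Let $R=\mcR_{Bayes}(\theta)$, which we may assume is finite, and let
$\tau=\lfloor T/2\rfloor$. We present each input twice. For a triple
$\zeta=(x,y,y')$ set
\[
\rho_g(\zeta)=\frac{g(y\mid x)\,g(y'\mid x)}{p(y\mid\theta\cdot x)\,p(y'\mid\theta\cdot x)}\in[0,16].
\]
By~\eqref{eq:bayes}, $\E_{P_0}\prod_{i\le\tau}\rho_g(\zeta_i)\ge e^{-R}$ for all
$\zeta_1,\dots,\zeta_\tau$. Average over independent triples from a finitely
supported law $\nu$, and use $u\le e^{u-1}$. This gives
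$\E_{P_0}\exp\{\tau(\E_\nu\rho_g-1)\}\ge e^{-R}$. By~\eqref{eq:gibbs}, for each
$\nu$ there is a $Q$ with $dQ/dP_0\le e^{16\tau}$ and
\[
\kl{Q}{P_0}+\tau(1-\E_Q\E_\nu\rho_g)\le R .
\]
The densities bounded by $e^{16\tau}$ form a convex, weakly compact subset of
$L^2(P_0)$. The left side is convex and weakly lower semicontinuous on this set,
and it is affine in $\nu$. The minimax theorem \citep{Fan} therefore gives one
$Q$ such that
\[
\kl{Q}{P_0}+\tau\bigl(1-\E_Q\rho_g(\zeta)\bigr)\le R\qquad\text{for all }\zeta .
\]
If $y$ and $y'$ are drawn independently from $p(\cdot\mid\theta\cdot x)$, then
$\rho_g$ has mean one. Hence $\kl{Q}{P_0}\le R$. With $\epsilon=R/\tau$ we also
have
\[
\E_Q[g(y\mid x)g(y'\mid x)]\ge(1-\epsilon)\,p(y\mid\theta\cdot x)\,p(y'\mid\theta\cdot x).
\]
Abbreviate $g=g(x)$ and $p=p_\theta(x)$. Summing over $y'$ for each value of $y$
gives $|\E_Qg-p|\le\epsilon$. Taking $y\ne y'$ gives
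\[
\E_Q(g-p)^2=(1-2p)(\E_Qg-p)+p(1-p)-\E_Q[g(1-g)]\le\tfrac54\epsilon .
\]
Since $T\le3\tau$, we get $I(P_0,\theta)\le R+\frac{27}4R\le8R$.

For the other direction, let $\tilde g$ be the clipped value. Since
$p\in[0.26,0.74]$, we have $|\tilde g-p|\le|g-p|$ and
$|\tilde g-g|\le4(g-p)^2$. Taylor's theorem gives
$\ln(p/\tilde g)\le(p-\tilde g)/p+50(\tilde g-p)^2$, and likewise for the other
response. So for any $Q$ the expected excess loss on one example is at most
$4|\E_Qg-p|+66\,\E_Q(g-p)^2$. Now apply~\eqref{eq:gibbs}.
\end{proof}

\section{Proof of Theorem~\ref{thm:upper}}

\subsection{Small Regret Gives Small Nets}

\begin{lemma}\label{lem:test}
Let $P_z$ be the law of $\tau\ge1$ independent responses from $p(\cdot\mid z)$,
and suppose $-1\le r-\delta<r+\delta\le1$. There is an event $E$ such that
$P_z(E)$ is nondecreasing in $z$ and
$P_{r+\delta}(E)-P_{r-\delta}(E)\ge\min\{1,\delta\sqrt\tau\}/30$.
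\end{lemma}

\begin{proof}
The likelihood ratio is increasing in $\sum_ty_t$. So the total variation
distance is attained by an event $\{\sum_ty_t>c\}$, whose probability is
nondecreasing in $z$. It remains to bound that distance from below.

Let $p_\pm$ be the probability that $y>0$ when $z=r\pm\delta$. Then
$b=(p_+-p_-)/2\ge\delta/6$. Replace each response by a random sign with
conditional mean $1\{y>0\}-(p_++p_-)/2$. The signs have mean $\pm b$ under the
two laws. So the distance is at least the mean $M(b)$ of their majority vote
under the first law. If $\tau=2l+1$, then $M$ is increasing, $M(0)=0$, and
\[
M'(b)=\tau\binom{2l}{l}4^{-l}(1-b^2)^l\ge\frac{\tau}{\sqrt{2\tau}}\cdot\frac12
\qquad\text{for }b^2\le1/\tau .
\]
Thus $M(b)\ge\min\{1,b\sqrt\tau\}/3$. If $\tau$ is even, discard one response to
get $\min\{1,b\sqrt\tau\}/5$.
\end{proof}

The next proof passes through the sequential fat-shattering dimension. Its
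covering step is a version of an argument of \citet{RST}.

\begin{lemma}\label{lem:net}
Suppose $\mcR_A\le B$ on a nonempty set $\Theta\subseteq\BB$, where $B\ge1$. For
every $\epsilon\ge400B/T$ there is an $\epsilon$-net $\mcC\subset\reals^{Kn}$ of
$\Theta$ in the norm $\|\cdot\|_\infty$ with
\[
\ln|\mcC|\le C\Lambda\Bigl(B+\frac{B^2}{\epsilon^2T}\Bigr).
\]
\end{lemma}

\begin{proof}
Let $\delta=\epsilon/2$. Define the dimension of a set $S\subseteq\BB$
recursively. The empty set has dimension $-1$, and a nonempty set has dimension
at least $0$. For $D\ge0$, the set $S$ has dimension at least $D+1$ if, for some
coordinate $i$ and some $r$, both $\{\theta\in S:\theta_i\ge r+\delta\}$ and
$\{\theta\in S:\theta_i\le r-\delta\}$ have dimension at least $D$.

Suppose $\Theta$ has dimension at least $D$, where $1\le D\le T$. Then
$\delta\le1$. The definition yields a binary tree of depth $D$, with a pair
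$(i,r)$ at each internal node and a consistent parameter $\theta_\omega$ at each
leaf $\omega$. Let $\tau=\lfloor T/D\rfloor$. At a node $(i,r)$, the adversary
presents the basis vector $e_i\in\mcX$ for $\tau$ steps. It then moves to the
upper child if the event $E$ of Lemma~\ref{lem:test} occurs, and to the lower
child otherwise.

Label the two edges below this node by $P_{r+\delta}(E)$ and
$1-P_{r-\delta}(E)$. The labels sum to at least $1+v$, where
$v=\min\{1,\delta\sqrt\tau\}/30$. By monotonicity, responses drawn from
$\theta_\omega$ lead to $\omega$ with probability at least the product of the
labels on its path. The predictions of $A$ also define a law on response
sequences, and its density is at least $e^{-B}$ times that of each
$\theta_\omega$. Summing over the leaves gives $1\ge e^{-B}(1+v)^D$. Since
$\tau\ge T/(2D)$, it follows that
\[
B\ge\tfrac1{100}\min\{D,\delta\sqrt{DT}\}.
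\]
As $\delta>100B/T$, this excludes $D=T$. Hence the dimension of $\Theta$ is less
than $T$, and it is at most $100B+10^4B^2/(\delta^2T)$.

We now show by induction that a set $S$ of dimension at most $D$ has an
$\epsilon$-net of size at most $(1+Kn\lceil1/\delta\rceil)^D$. Cover $[-1,1]$ by
$\lceil1/\delta\rceil$ consecutive intervals of length $2\delta$. Call an
interval $U$ \emph{full} for coordinate $i$ if
$S_{i,U}=\{\theta\in S:\theta_i\in U\}$ has dimension $D$. Two nonadjacent
intervals cannot both be full, so all full intervals for $i$ lie within
$2\delta$ of some number $\mu_i$. Every $\theta\in S$ either satisfies
$\|\theta-\mu\|_\infty\le\epsilon$ or belongs to one of at most
$Kn\lceil1/\delta\rceil$ sets $S_{i,U}$ of dimension at most $D-1$. When $D=0$
these sets are empty. This proves the claim. Finally,
$\ln(1+Kn\lceil1/\delta\rceil)\le\Lambda$.
\end{proof}

\subsection{Regret of the Hierarchical Prior}

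Write $K'=\min\{K,T\}$. At most $K'$ tasks occur in any sequence.

\begin{lemma}\label{lem:prior}
Let $\epsilon_j=2^{-j}\epsilon_0$, and let $\mcC_j$ be an $\epsilon_j$-net of
$\Theta$ in $\|\cdot\|_\infty$ for $j=0,\dots,J$. With
$\sigma^2=\epsilon_J\sqrt{nK'/T}$, the prior~\eqref{eq:prior} satisfies, for all
$\theta^*\in\Theta$,
\begin{equation}\label{eq:three}
\mcR_{Bayes}(\theta^*)\le\sum_{j=0}^J4^{-j}\ln|\mcC_j|+18nT\epsilon_0^2J+\epsilon_J\sqrt{nK'T}.
\end{equation}
\end{lemma}

\begin{proof}
Fix $Z$, and choose $\mu_j^*\in\mcC_j$ within $\epsilon_j$ of $\theta^*$. Let
$\Delta$ equal $\theta^*-\mu_J^*$ on the tasks that occur in $Z$, and zero on the
others. Then $\|\Delta\|^2\le nK'\epsilon_J^2$. Let $Q$ be the law of
\[
\mu_0^*+\sum_{j=1}^H4^j(\mu_j^*-\mu_{j-1}^*)+\xi,
\]
where $H$ has its prior law and $\xi\sim\Norm(\Delta,\sigma^2I)$ is independent
of $H$. Its mean is $\mu_J^*+\Delta$, which agrees with $\theta^*$ on every task
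in $Z$. Comparing the laws of $(H,\mu_0,\dots,\mu_H,\xi)$ and using data
processing gives
\[
\kl{Q}{P_0}\le\sum_{j=0}^J4^{-j}\ln|\mcC_j|+\frac{nK'\epsilon_J^2}{2\sigma^2}.
\]
Each $x\in\mcX$ has $\|x\|_1\le\sqrt n$, so
$|x\cdot(\mu_j^*-\mu_{j-1}^*)|\le3\sqrt n\,\epsilon_j$. The random sum therefore
contributes at most $6\sqrt n\,\epsilon_02^H$ in absolute value to
$\theta\cdot x$, and it contributes nothing if $H=0$. Since
$\Pr(H=j)\le4^{-j}$, we get
$\var_Q[\theta\cdot x]\le36n\epsilon_0^2J+\sigma^2$. Apply
Proposition~\ref{prop:meta}.
\end{proof}

\subsection{Choosing the Scales}

Let $\Theta$ and $B$ be as in Lemma~\ref{lem:net}, and write $\Psi=\Psi(B)$. We
find a prior with regret at most $C\Lambda^2\Psi$ on $\Theta$.

\emph{Case $\Psi=F$.} Use a flat prior. For $P_0=\Norm(0,\sigma^2I)$, let $Q$ be
$P_0$ shifted by $\theta^*$ on the observed tasks. The regret is at most
$K'/(2\sigma^2)+T\sigma^2/2$, which equals $\min\{T,\sqrt{KT}\}$ for the best
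$\sigma$. For $P_0=\Norm(0,I)$ and $Q=\Norm(\theta^*,I/T)$, the regret is at most
$(Kn\ln T+K+1)/2\le Kn\Lambda$. One of these two priors has regret at most
$\Lambda F$ on all of $\BB$.

In the other two cases $B\le\Psi\le T$. (If $\Psi=(KnB^2)^{1/3}$, the first
inequality follows from $\Psi\le Kn$.) Put $\epsilon_0=400B/\sqrt{T\Psi}$, which
is at least $400B/T$. As long as $\epsilon_j\ge400B/T$, Lemma~\ref{lem:net}
gives nets with
\[
4^{-j}\ln|\mcC_j|\le C\Lambda(4^{-j}B+\Psi)\le C\Lambda\Psi .
\]

\emph{Case $\Psi=(KnB^2)^{1/3}$.} Take $J=0$. The last term
of~\eqref{eq:three} is at most $400B\sqrt{Kn/\Psi}=400\Psi$, so the regret is at
most $C\Lambda\Psi$.

\emph{Case $\Psi=\sqrt n\,B$.} Take the largest $J$ with
$\epsilon_J\ge400B/T$. Then $J\le\Lambda$ and $\epsilon_J<800B/T$. We have
$nT\epsilon_0^2=400^2\Psi$ and $\epsilon_J\sqrt{nK'T}\le800\Psi$, so the regret
is at most $C\Lambda^2\Psi$.

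To finish, apply this to each nonempty set
$\{\theta\in\BB:\mcR_A(\theta)\le B\}$ with $B\in\{1,\dots,T\}$. Mix the
resulting priors and the flat prior with equal weights. This adds at most
$\ln(T+1)\le\Lambda$ to each regret bound. If $\mcR_A(\theta)\le T$, use
$B=\max\{1,\lceil\mcR_A(\theta)\rceil\}$. Otherwise
$\Psi(1+\mcR_A(\theta))=F$, and the flat prior suffices. \qed

\section{Proof of Theorem~\ref{thm:lower}}

The theorem follows from the next proposition by arranging its blocks among the
tasks.

\begin{proposition}\label{prop:core}
Let $T\ge m\ge1000$, $1\le d\le m^2$ and $a=\sqrt{m/T}$. Divide the coordinates
of $\reals^{md}$ into $m$ blocks of size $d$. There are vectors
$\theta_1,\dots,\theta_N$, each of whose blocks has norm $a$, and distributions
$\mcD_1,\dots,\mcD_N$ on unit vectors supported in a single block, with the
following properties.
\begin{enumerate}[label=(\alph*)]
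\item Some learner has regret at most $110m/\sqrt d+12\ln T$ against every
$\theta_\ell$, on every sequence of at most $T$ examples with $\|x_t\|\le1$.
\item Let $\ell$ be uniform. Given $\ell$, draw $T$ i.i.d.\ examples with
$x_t\sim\mcD_\ell$ and $y_t\sim p(\cdot\mid\theta_\ell\cdot x_t)$. Then every
Bayesian learner has $\E\,\mcR_{Bayes}(Z_T,\theta_\ell)\ge m/1000-1$.
\end{enumerate}
\end{proposition}

\subsection{The Family}

Put $q=\lceil e^{30m}\rceil$, $N=\lceil e^{40m}\rceil$ and $\beta=\sqrt{m/d}$. A
\emph{point} is a pair $(j,i)\in[m]\times[q]$. To each point attach a unit
vector $u_{ji}$ supported in block $j$, with independent uniform entries
$\pm d^{-1/2}$. A \emph{word} is an index $\ell\in[N]$. For each word and each
block, draw $i_{\ell j}\in[q]$ and $s_{\ell j}\in\{-1,1\}$ uniformly. All these
choices are independent. We say that $\ell$ \emph{uses} the points
$(j,i_{\ell j})$, and we set
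\[
v_{\ell j}=s_{\ell j}u_{ji_{\ell j}},\qquad
\theta_\ell=a\sum_{j=1}^mv_{\ell j},\qquad
\mcD_\ell=\text{uniform on }\{u_{ji_{\ell j}}:j\in[m]\}.
\]

Fix a Euclidean $(1/m)$-net $\mcW$ of the unit sphere of $\reals^{md}$,
consisting of unit vectors, with $|\mcW|\le(3m)^{md}\le e^{m^4}$. Let $\clip$
denote truncation to $[-10\beta,10\beta]$. For $w\in\mcW$, a point is
\emph{$w$-heavy} if $|u_{ji}\cdot w|>10\beta$. A word is \emph{$w$-heavy} if
$\sum_j\clip(v_{\ell j}\cdot w)>44\beta$.

\begin{lemma}\label{lem:family}
With positive probability, all of the following hold.
\begin{enumerate}[label=(P\arabic*)]
\item For each $w\in\mcW$, at most $m^4$ points are $w$-heavy.
\item For each $w\in\mcW$, at most $m^4$ words are $w$-heavy.
\item Any two points in different blocks are used together by at most three
words.
\item For every $h:[m]\times[q]\to[-1,1]$,
$\ N^{-1}\sum_{\ell}\prod_{j}\bigl(1+s_{\ell j}h(j,i_{\ell j})\bigr)\le2$.
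\end{enumerate}
\end{lemma}

\begin{proof}
We repeatedly use the fact that a sum of independent indicators with mean $\mu$
is at least a positive integer $r$ with probability at most $\mu^r$.

(P1) By Hoeffding's inequality, a point is $w$-heavy with probability at most
$2e^{-50d\beta^2}=2e^{-50m}$. The expected number of such points is at most
$2mqe^{-50m}\le e^{-m}$. So (P1) fails with probability at most
$e^{m^4}e^{-m^5}$.

(P2) Let $\lambda=\sqrt{md}$, so that $\lambda\beta=m$, and let $w_j$ be block
$j$ of $w$. The variables $\cosh(\lambda\clip(u_{ji}\cdot w))$, $i\in[q]$, are
independent and lie in $[0,e^{10m}]$. Their mean is at most
$\E\cosh(\lambda u_{ji}\cdot w)\le e^{m\|w_j\|^2/2}$. By Hoeffding's inequality,
outside an event of probability $me^{m^4}\exp(-2e^{10m})$ we have
\[
\frac1q\sum_i\cosh\bigl(\lambda\clip(u_{ji}\cdot w)\bigr)\le e^{m\|w_j\|^2/2}+1\le2e^{m\|w_j\|^2/2}
\qquad\text{for all }j\text{ and all }w\in\mcW .
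\]
Condition on vectors $u_{ji}$ with this property. The words are then independent,
and
\[
\E\exp\Bigl(\lambda\sum_j\clip(v_{\ell j}\cdot w)\Bigr)\le2^me^{m/2}\le e^{2m}.
\]
By Markov's inequality, the expected number of $w$-heavy words is at most
$Ne^{-42m}\le e^{-m}$. So the conditional failure probability is at most
$e^{m^4}e^{-m^5}$.

(P3) The expected number of words using a given pair is $N/q^2\le2e^{-20m}$. The
failure probability is at most $(mq)^2\cdot16e^{-80m}\le64m^2e^{-20m}$.

(P4) The average is affine in each value of $h$, so it suffices to check the
$2^{mq}$ functions with values $\pm1$. For each of them, the $N$ products are
independent, have mean one, and lie in $[0,2^m]$. By Hoeffding's inequality, the
failure probability is at most
$2^{mq}\exp(-2N4^{-m})\le\exp(2me^{30m}-2e^{38m})$.

For $m\ge1000$ these probabilities sum to less than one.
\end{proof}

From now on, fix a family with properties (P1)--(P4).

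\subsection{Every Bayesian Learner Has Large Regret}

\begin{proof}[Proof of Proposition~\ref{prop:core}(b)]
Draw $\ell$ and block indices $j_1,\dots,j_T$ independently and uniformly, and
let $x_t$ be the vector attached to the point of $\ell$ in block $j_t$. Let
$\mathbb P$ be the joint law of $\ell$, the indices and the responses when
$y_t\sim p(\cdot\mid\theta_\ell\cdot x_t)$. Let $\mathbb M$ be their joint law
when instead $g\sim P_0$ is drawn independently and $y_t\sim g(\cdot\mid x_t)$.
By~\eqref{eq:bayes}, the expected regret is $\kl{\mathbb P}{\mathbb M}$.
By~\eqref{eq:gibbs}, every statistic $\Gamma$ bounded away from $0$ and $\infty$
satisfies
\begin{equation}\label{eq:dv}
\kl{\mathbb P}{\mathbb M}\ge\E_{\mathbb P}\ln\Gamma-\ln\E_{\mathbb M}\Gamma .
\end{equation}
With $\gamma=0.07$ and $\sign(0)=0$, take
\[
\hat s_j=\sign\Bigl(\sum_{t:j_t=j}\sign y_t\Bigr),\qquad
\Gamma=\prod_{j=1}^m\Bigl(1+\frac\gamma2s_{\ell j}\hat s_j\Bigr).
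\]
Let $T_j$ be the number of steps with $j_t=j$.

Under $\mathbb M$, condition on $g$ and the block indices. Let $h(j,i)$ be
$\gamma/2$ times the mean that $\hat s_j$ would have for $T_j$ independent draws
from $g(\cdot\mid u_{ji})$. This function does not depend on $\ell$. Given $\ell$
as well, the $\hat s_j$ are independent, so the mean of $\Gamma$ is
$\prod_j(1+s_{\ell j}h(j,i_{\ell j}))$. Now (P4) gives
$\E_{\mathbb M}\Gamma\le2$.

Under $\mathbb P$ we have $\theta_\ell\cdot x_t=as_{\ell j_t}$. Given $\ell$ and
the indices, the variables $s_{\ell j_t}\sign y_t$ are independent signs with a
common mean $b$. This mean is $\tanh(a/2)$ in the logistic case and
$\Pr(|\Norm(0,1)|\le a)$ in the Gaussian case. Since $a\le1$, both are at least
$0.4a$. The conditional mean of $s_{\ell j}\hat s_j$ equals the total variation
distance between $T_j$ signs of mean $b$ and $T_j$ signs of mean $-b$. That
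distance is at least one minus the Hellinger affinity, namely
$1-(1-b^2)^{T_j/2}$. Since $T_j$ is binomial with parameters $T$ and $1/m$,
\[
\E_{\mathbb P}[s_{\ell j}\hat s_j]\ge1-\Bigl(1-\frac{1-\sqrt{1-b^2}}m\Bigr)^T
\ge1-e^{-b^2T/(2m)}\ge1-e^{-0.08}\ge\gamma .
\]
Using $\ln(1+u)\ge u-u^2$ for $|u|\le1/2$, we obtain
$\E_{\mathbb P}\ln\Gamma\ge m\gamma^2/4\ge m/1000$. Substitute both estimates
into~\eqref{eq:dv}.
\end{proof}

\subsection{A Learner with Small Regret}

The usual bound for a Gaussian prior involves the distance from $\theta$ to the
prior mean. We need a version that involves only one component of this
displacement.

\begin{lemma}\label{lem:direction}
Let $\rho>0$ and $\sigma^2=\rho/\sqrt T$. Run the Bayesian GLM learner with prior
$\Norm(\theta_0,\sigma^2I)$ on a sequence $Z$ of at most $T$ examples with
$\|x_t\|\le1$. Let $\theta_0+\xi$ be the posterior mode. If
$\xi\cdot(\theta-\theta_0)\le\rho\|\xi\|$, then
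$\mcR_{Bayes}(Z,\theta)\le\rho\sqrt T$.
\end{lemma}

\begin{proof}
Proposition~\ref{prop:meta} with $Q=\Norm(\theta_0+\xi,\sigma^2I)$ gives
\[
L_{Bayes}(Z)\le L_{\theta_0+\xi}(Z)+\frac{\|\xi\|^2}{2\sigma^2}+\frac{T\sigma^2}2 .
\]
The loss is convex in the parameter, and its gradient at the mode is
$-\xi/\sigma^2$. Hence
$L_\theta(Z)\ge L_{\theta_0+\xi}(Z)-\xi\cdot(\theta-\theta_0-\xi)/\sigma^2$.
Subtracting,
\[
\mcR_{Bayes}(Z,\theta)\le\frac{\rho\|\xi\|-\|\xi\|^2/2}{\sigma^2}+\frac{T\sigma^2}2
\le\frac{\rho^2}{2\sigma^2}+\frac{T\sigma^2}2=\rho\sqrt T.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:core}(a)]
We describe a strategy that receives a short piece of advice, and then mix over
all possible advice, as in \citet{BPS}.

Use the Gaussian learner of Lemma~\ref{lem:direction} with $\rho=55a\beta$, so
that $\rho\sqrt T=55m/\sqrt d$. After each of its steps, let $w\in\mcW$ be a
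nearest net vector to $\xi/\|\xi\|$, with a fixed choice if $\xi=0$ or there is a
tie. The vector $w$ is determined by the data observed so far. If
$\|\theta-\theta_0\|\le a\sqrt m$, then replacing $\xi/\|\xi\|$ by $w$ changes the
inner product with $\theta-\theta_0$ by at most $a/\sqrt m\le a\beta$. So for
such $\theta$,
\begin{equation}\label{eq:quiet}
w\cdot(\theta-\theta_0)\le54a\beta
\quad\Longrightarrow\quad
\text{the run so far has regret at most }55m/\sqrt d\text{ against }\theta .
\end{equation}

We also use a \emph{safe step}, in which the prediction is
$\int p(y\mid z)\Norm(z\mid0,m)\,dz$. Since $|\theta_\ell\cdot x|\le\sqrt m$,
Proposition~\ref{prop:meta} in one dimension, with
$Q=\Norm(\theta_\ell\cdot x,1)$, bounds the regret of this step by
$1+\frac12\ln m$.

Now fix a sequence $Z$ and a word $\ell$.

\emph{Phase 1.} Run the Gaussian learner with $\theta_0=0$. Let $t_1$ be the first
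step after which $\ell$, or a point used by $\ell$, is $w$-heavy. After each
earlier step no clipping occurs, so $w\cdot\theta_\ell\le44a\beta$.
By~\eqref{eq:quiet}, the steps before $t_1$ have total regret at most
$55m/\sqrt d$. The advice specifies $t_1$, or says that there is no such step.
The strategy makes a safe step at time $t_1$, observes the response, and
computes $w$.

If $\ell$ is $w$-heavy, the advice gives its position in the list of $w$-heavy
words. The strategy then predicts with $\theta_\ell$ and has no further regret.
Otherwise the advice gives a sign $s_{\ell j}$ and the position of a point
$(j,i_{\ell j})$ in the list of $w$-heavy points. By (P1) and (P2), there are at
most $3m^4$ possibilities in all.

\emph{Phase 2.} In the second case, start a new Gaussian learner at step $t_1+1$,
with $\theta_0=av_{\ell j}$. Let $t_2$ be the first step of this run after which
$\ell$, or a point used by $\ell$ outside block $j$, is $w$-heavy. After each
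earlier step of the run,
\[
w\cdot(\theta_\ell-\theta_0)=a\sum_{j'}\clip(v_{\ell j'}\cdot w)-a\clip(v_{\ell j}\cdot w)\le54a\beta .
\]
By~\eqref{eq:quiet}, the steps of this run before $t_2$ have total regret at most
$55m/\sqrt d$. Again the advice specifies $t_2$ if it exists, and the strategy
makes a safe step at that time and computes $w$. The advice then identifies
$\ell$. It gives either the position of a $w$-heavy word, or the position of a
$w$-heavy point together with one of the words that use both this point and
$(j,i_{\ell j})$. By (P1)--(P3), there are at most $4m^4$ possibilities. From
then on the strategy predicts with $\theta_\ell$.

Each advice string, consisting of two times and two labels, defines an online
learner. If a label refers to a nonexistent list entry, let that learner predict
with $\theta=0$. There are at most $12m^8(T+1)^2$ strings. The uniform mixture of
the joint densities of these learners is again an online learner. Its loss
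exceeds that of each of them by at most the logarithm of their number. Its
regret against $\theta_\ell$ is therefore at most
\[
\frac{110m}{\sqrt d}+2+\ln m+\ln\bigl(12m^8(T+1)^2\bigr)\le\frac{110m}{\sqrt d}+12\ln T,
\]
where we used $T\ge m\ge1000$.
\end{proof}

\subsection{Arranging the Blocks Among the Tasks}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $m=\lfloor\Psi(B)/1000\rfloor$. If $m<1000$, the claimed lower bound is
negative, and $\Theta=\{0\}$ works because the expected regret is a KL
divergence. Otherwise let $r=\lceil m/K\rceil$ and
$d=\min\{\lfloor n/r\rfloor,m^2\}$. Since $m\le Kn$, we have $r\le n$ and
$d\ge1$. Also $m\le T$, so Proposition~\ref{prop:core} applies.

Place its $m$ blocks in disjoint coordinates, with at most $r$ blocks in each
task, and set the remaining coordinates to zero. Each $\mcD_\ell$ is then
supported on $\mcX$, and the learner simply ignores the unused coordinates.
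There are two cases.
\begin{itemize}
\item If $r=1$, then $\|\theta_\ell^{(k)}\|^2\le m/T\le1$ and
$m/\sqrt n\le B/1000$.
\item If $r>1$, then $r\le2m/K$, so $\|\theta_\ell^{(k)}\|^2\le2m^2/(KT)\le1$.
Moreover $\lfloor n/r\rfloor\ge Kn/(4m)$, so
$m/\sqrt{\lfloor n/r\rfloor}\le2m^{3/2}/\sqrt{Kn}\le B/1000$.
\end{itemize}
In both cases the family lies in $\BB$ and $m/\sqrt d\le\max\{1,B/1000\}$. Since
$110\le16\ln T$ and $B\ge30\ln T$, the learner has regret at most
$\max\{110,0.11B\}+12\ln T\le B$. For each Bayesian learner, some word $\ell$
gives expected regret at least $m/1000-1\ge10^{-6}\Psi(B)-2$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:share}]
Apply Proposition~\ref{prop:core} with $m=K$, $d=\min\{n,K^2\}$ and one block per
task. This gives (ii) and (iii). Every parameter has norm $K/\sqrt T$, so (i)
follows from Lemma~\ref{lem:direction} with $\theta_0=0$ and $\rho=K/\sqrt T$.
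\end{proof}

\section{Proof of Theorem~\ref{thm:lowrank}}

Let $M$ be a uniformly random set of $d/4$ disjoint pairs from $[d]$. For
$z\in\{-1,1\}^d$ write $Mz=(z_iz_j)_{\{i,j\}\in M}$. We use the following case of
Theorem~1 of \citet{GKKRW}.

\begin{quote}
There is a universal $\gamma_0>0$ with this property. Let $u\ge1$, and let $z$ be
uniform on a subset of $\{-1,1\}^d$ of size at least $2^{d-u}$. Then the $\ell_1$
distance between the law of $Mz$ given $M$ and the uniform law, averaged over
$M$, is at most $u/(2\gamma_0\sqrt d)$.
\end{quote}

Draw $z$ uniformly from $\{-1,1\}^d$ and let $\theta_z=zz^\top/d$. For a vector
$w$ of signs indexed by $M$, let
\[
x(M,w)=\sum_{\{i,j\}\in M}w_{ij}(e_ie_j^\top+e_je_i^\top),
\]
which has spectral norm one. The inputs are $x_t=x(M_t,s_tM_tz)$, where the $M_t$
are independent copies of $M$ and the $s_t$ are independent uniform signs. Then
$\theta_z\cdot x_t=s_t/2$.

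Define $\mathbb P$ and $\mathbb M$ as in the proof of
Proposition~\ref{prop:core}(b), with $z$ in place of $\ell$ and $(M_t,s_t)$ in
place of $j_t$. Apply~\eqref{eq:dv} to $\Gamma=\prod_t(1+s_ty_t/10)$. Since
$\E_{\mathbb P}[s_ty_t]=\tanh(1/4)\ge0.24$, we have
$\E_{\mathbb P}\ln\Gamma\ge T/100$.

Under $\mathbb M$, fix $g$ and put
\[
h(M,w)=g(1\mid x(M,w))-g(1\mid x(M,-w)),\qquad\eta(z)=\E_M\,h(M,Mz).
\]
Given $g$ and $z$, the variables $s_ty_t$ are independent with mean $\eta(z)$.
So the conditional mean of $\Gamma$ is at most $e^{T\eta(z)/10}$. We have
$|h|\le1$, and $h(M,\cdot)$ has mean zero under the uniform law. Let
$Y=2\gamma_0\sqrt d\,\eta(z)$. The quoted theorem shows that the average of $Y$
over any set of at least $2^{d-u}$ values of $z$ is at most $u$. Applying this to
the set $\{Y>u\}$ gives $\Pr(Y>u)<2^{-u}$ for all $u\ge1$. For
$T\le\gamma_0\sqrt d$ it follows that
\[
\E_{\mathbb M}[\Gamma\mid g]\le\E\,e^{\max\{Y,0\}/20}
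\le e^{1/20}+\int_1^\infty\frac{e^{u/20}}{20}\,2^{-u}\,du\le2 .
\]
The expected regret, averaged over $z$, is therefore at least $T/100-\ln2$. Some
$z$ attains at least this value. \qed

\end{document}
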